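\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\us}{\underline{s}}

\title{A pathwise convergence proof for L\'evy driven neural network models with applications to error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Yang, Gao, Lu, Duan and Liu that LDE-Net, an Euler scheme with neural network coefficients and $\alpha$-stable noise, converges to the underlying stochastic differential equation. First, we bound the total error along a fixed noise path by a single use of Gronwall's inequality. Second, we check that each of the three terms in the bound tends to zero. No moment estimate, stochastic calculus or limit theorem for stochastic integrals is needed, and the conclusion improves from convergence in probability in the Skorokhod distance to almost sure uniform convergence. Finally, we apply the same bound to locally Lipschitz drifts and to convergence rates whose exponents do not depend on the dimension.
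\end{abstract}

\section{Introduction}

Many time series, financial ones in particular, contain jumps that Gaussian noise describes poorly. One way to forecast them is to read the layers of a network as the time steps of a differential equation and to choose the noise accordingly. Chen et al.\ \cite{Chen} develop the deterministic version of this idea, and Kong et al.\ \cite{Kong} add a Brownian term. Yang et al.\ \cite{Yang} use $\alpha$-stable L\'evy motion instead and call the model LDE-Net. Their main theorem \cite[Theorem 3.3]{Yang} states that LDE-Net converges in probability to the solution of a stochastic differential equation (SDE) as the width grows and the step size shrinks.

Their proof is the only one we know of. It passes through an intermediate SDE with network coefficients. The scheme is compared with that SDE by means of a moment estimate of Liu \cite{Liu}. A subsequence and covering argument then gives locally uniform convergence of the drifts. Lastly, the intermediate SDE is compared with the true one through the limit theorem of Kurtz and Protter \cite{KP}, whose hypotheses are verified using the L\'evy--It\^o decomposition and compact sets in the Skorokhod space.

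Recently, several related models have been analyzed. Kwossek et al.\ \cite{Kwossek} prove universal approximation for neural SDEs of It\^o diffusion type. Dehshiri et al.\ \cite{Dehshiri} bound coefficient and discretization errors for noise that is H\"older continuous of order above $1/2$, which excludes jumps. Hirokane \cite{Hirokane} finds the limit law of the Euler error for additive semimartingale noise and a fixed drift.

The tools that we use are much older, and we claim none of them as new. Solving an SDE path by path is the approach of Doss \cite{Doss} and Sussmann \cite{Sussmann}. For additive inputs with jumps, Pang et al.\ \cite[Theorem 4.1]{PTW} obtain continuity of the solution map from Gronwall's inequality. Inserting the exact solution into a scheme and estimating the defect is standard for ordinary differential equations \cite{HNW}. The closest precedent is Lemma 3.2 of \cite{Yang} itself, which cancels the noise and applies Gronwall's inequality for a fixed network. There, however, the discretization error is measured on the scheme, which changes with the width and the step size and so needs a priori estimates. We measure both the discretization error and the network error on the true solution, which is one fixed bounded path.

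Section 2 recalls the model, and Section 3 contains the complete proof. Section 4 gives three applications on which the proof does not depend, and Section 5 discusses the scope of the method.

Our contributions are the following. First, we prove the theorem of \cite{Yang} under its original assumptions, using Gronwall's inequality and bounded convergence. Second, the proof gives almost sure uniform convergence for any noise whose paths are right-continuous with left limits (c\`adl\`ag). Third, we deduce error bounds that make the role of the dimension explicit.

\section{Methods}

Fix $T>0$ and $x_0\in\R^d$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|u\|=\sup_{0\le t\le T}|u(t)|$ for a path $u$.

\subsection{Introduction to the Driving Noise}

\paragraph{Symmetric $\alpha$-Stable L\'evy Motion}
Let $L$ be a symmetric $\alpha$-stable L\'evy motion in $\R^d$ with $1<\alpha<2$. Thus $L_0=0$, the increments are independent and stationary, $-L$ has the law of $L$, and $(L_{ct})_{t\ge0}$ has the law of $(c^{1/\alpha}L_t)_{t\ge0}$ for each $c>0$. As usual, the paths are taken to be c\`adl\`ag.

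\paragraph{C\`adl\`ag Paths}
A c\`adl\`ag path on $[0,T]$ is bounded and has at most countably many discontinuities. The Skorokhod distance $d_T$ is an infimum over time changes, and choosing the identity gives $d_T(u,w)\le\|u-w\|$.

\subsection{LDE-Net}

Let $f_m:\R^d\to\R^d$ be the drift network of width $m$. The diffusion network is evaluated only at the input $x_0$, so it contributes a constant $d\times d$ matrix $g_m=g_m(x_0)$. With step size $\Delta t=T/N$, the layers are $X^{(m)}_0=x_0$ and
\begin{equation}\label{EM}
X^{(m)}_{k+1}=X^{(m)}_k+f_m\big(X^{(m)}_k\big)\Delta t+g_m\big(L_{(k+1)\Delta t}-L_{k\Delta t}\big),\qquad 0\le k<N.
\end{equation}
Put $\us=\Delta t\lfloor s/\Delta t\rfloor$. The continuous dynamics of LDE-Net is the c\`adl\`ag process
\begin{equation}\label{X}
X^{(m)}(t)=x_0+\int_0^t f_m\big(X^{(m)}(\us)\big)\,ds+g_mL_t,\qquad 0\le t\le T,
\end{equation}
which equals $X^{(m)}_k$ at $t=k\Delta t$. Its dependence on $\Delta t$ is left implicit. The underlying SDE, with drift $f$ and constant matrix $g=g(x_0)$, is
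\begin{equation}\label{Y}
Y(t)=x_0+\int_0^t f(Y(s))\,ds+gL_t,\qquad 0\le t\le T.
\end{equation}

\paragraph{Remark 1:} In \cite{Yang} the increment of $L$ in \eqref{EM} is written as $(\Delta t)^{1/\alpha}$ times a standard stable variable. The two processes compared in their theorem are exactly \eqref{X} and \eqref{Y}. Their matrices $g_m$ are diagonal, which we do not need.

\paragraph{Remark 2:} If $f$ is $K$-Lipschitz with $K>0$, then \eqref{Y} has exactly one c\`adl\`ag solution for each path of $L$. Indeed, since $K\int_0^te^{2K(s-t)}ds\le\frac12$, its right side is a contraction on the c\`adl\`ag paths with the complete norm $\sup_{t\le T}e^{-2Kt}|u(t)|$. The Picard iterates starting from $x_0$ are adapted to $L$, and hence so is $Y$.

\section{Theoretical Analysis}

The proof has two steps. Lemma \ref{path} bounds the error by three terms, none of which involves $X^{(m)}$. Theorem \ref{main} then shows that each term vanishes in the limit. We begin with the three hypotheses of \cite{Yang}, keeping their numbering.

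\begin{assumption}\label{A1}
All the networks $f_m$ are $K$-Lipschitz on $\R^d$ for one constant $K>0$.
\end{assumption}

\begin{assumption}\label{A2}
The drift $f$ is Lipschitz on $\R^d$, and $Y$ solves \eqref{Y}.
\end{assumption}

\begin{assumption}\label{A3}
On each compact $D\subset\R^d$, the $f_m$ share a Lipschitz constant and $f_m\to f$ in $L^2(D)$. Moreover, $g_m\to g$.
\end{assumption}

After enlarging $K$, we may suppose that $f$ is also $K$-Lipschitz. The network error
\[
\varphi_m(x)=|f_m(x)-f(x)|
\]
is then $2K$-Lipschitz. We use Gronwall's inequality in the following form: if $v$ is bounded and measurable and $v(t)\le R+K\int_0^tv(s)\,ds$ on $[0,T]$, then $v(t)\le Re^{Kt}$ there.

\begin{lemma}\label{path}
Under Assumptions \ref{A1} and \ref{A2}, for every path of $L$,
\begin{equation}\label{key}
\|X^{(m)}-Y\|\le e^{KT}\Big(K\int_0^T|Y(\us)-Y(s)|\,ds+\int_0^T\varphi_m(Y(s))\,ds+|g_m-g|\,\|L\|\Big).
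\end{equation}
\end{lemma}

\begin{proof}
Let $R$ be the sum in parentheses, and let $v(t)=\sup_{u\le t}|X^{(m)}(u)-Y(u)|$, which is bounded and nondecreasing. Since $\us\le s$,
\begin{align*}
\big|f_m(X^{(m)}(\us))-f(Y(s))\big|
&\le K|X^{(m)}(\us)-Y(s)|+\varphi_m(Y(s))\\
&\le Kv(s)+K|Y(\us)-Y(s)|+\varphi_m(Y(s)).
\end{align*}
Subtracting \eqref{Y} from \eqref{X} therefore gives $v(t)\le R+K\int_0^tv(s)\,ds$. By Gronwall's inequality, $v(T)\le Re^{KT}$.
\end{proof}

We can now prove the convergence theorem. Its last assertion is Theorem 3.3 of \cite{Yang}.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $m\to\infty$ and $\Delta t\to0$, with no relation between them. Then $\|X^{(m)}-Y\|\to0$ for every c\`adl\`ag path of $L$. In particular, $X^{(m)}\to Y$ in probability with respect to the Skorokhod distance $d_T$.
\end{theorem}

\begin{proof}
Fix a path of $L$. Then $Y$ is a c\`adl\`ag path that depends on neither $m$ nor $\Delta t$. We consider the three terms in \eqref{key}.

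The first tends to zero by bounded convergence, because $Y$ is bounded and $Y(\us)\to Y(s)$ at every continuity point of $Y$, hence for all but countably many $s$.

For the second, let $D=\{x:|x|\le\|Y\|+1\}$, fix $r\in(0,1]$, and let $V_r$ be the volume of a ball of radius $r$. If $\varphi_m(Y(s))>3Kr$ for some $s$, then $\varphi_m>Kr$ on the ball of radius $r$ about $Y(s)$. This ball lies in $D$, so
\[
\int_D\varphi_m(x)^2\,dx\ge(Kr)^2V_r .
\]
Assumption \ref{A3} rules this out for all large $m$. Thus the second term is eventually at most $3KTr$, and $r$ is arbitrary.

The third tends to zero because $g_m\to g$ and $\|L\|<\infty$.

Hence $d_T(X^{(m)},Y)\le\|X^{(m)}-Y\|\to0$ for every path, along any sequence with $m\to\infty$ and $\Delta t\to0$. Convergence in probability follows.
\end{proof}

\section{Applications}

We draw three further consequences from inequality \eqref{key}. Section 4.1 weakens the hypotheses. Sections 4.2 and 4.3 give rates in the step size and the width, and make precise the claim in \cite{Yang} that the model avoids the curse of dimensionality.

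\subsection{Application 1: Convergence with different noises and drifts}

Section 3 never uses the law of $L$, so Theorem \ref{main} holds for every c\`adl\`ag process starting at zero. This includes stable motions with $\alpha\le1$, which have no mean, and fractional Brownian motions. The global Lipschitz conditions can also be dropped.

\begin{proposition}
Suppose that Assumption \ref{A3} holds and that $f$ is locally Lipschitz. Then $\|X^{(m)}-Y\|\to0$ as $m\to\infty$ and $\Delta t\to0$, for every path of $L$ for which \eqref{Y} has a c\`adl\`ag solution $Y$ on $[0,T]$.
\end{proposition}

\begin{proof}
Fix such a path, and let $\pi$ be the nearest point projection onto $D=\{x:|x|\le\|Y\|+1\}$. The maps $f_m\circ\pi$ and $f\circ\pi$ share a global Lipschitz constant, and $Y$ solves \eqref{Y} with drift $f\circ\pi$. The proof of Theorem \ref{main} uses $L^2$ convergence only on $D$, where $\pi$ is the identity. So the scheme $\widetilde X^{(m)}$ with drift $f_m\circ\pi$ converges uniformly to $Y$. Once $\|\widetilde X^{(m)}-Y\|\le1$, this scheme stays in $D$, satisfies \eqref{X}, and therefore equals $X^{(m)}$.
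\end{proof}

\subsection{Application 2: Effect of the step size on the error}

We return to stable noise with $1<\alpha<2$ and put $\Lambda=\E\sup_{t\le1}|L_t|$. For $1<p<\alpha$, the martingale $L$ has finite $p$-th moments \cite[Section 1.2]{ST}, so Doob's inequality gives $\Lambda\le\frac{p}{p-1}(\E|L_1|^p)^{1/p}<\infty$. Define
\[
A=e^{KT}\big(|f(x_0)|+K|g|\Lambda T^{1/\alpha}\big),\qquad B=AT^{1-1/\alpha}+|g|\Lambda .
\]

\begin{proposition}\label{rate}
Under Assumptions \ref{A1} and \ref{A2},
\[
\E\|X^{(m)}-Y\|\le e^{KT}\Big(KTB(\Delta t)^{1/\alpha}+\int_0^T\E\,\varphi_m(Y(s))\,ds+\Lambda T^{1/\alpha}|g_m-g|\Big).
\]
\end{proposition}

\begin{proof}
By \eqref{Y},
\[
|f(Y(t))|\le|f(x_0)|+K|Y(t)-x_0|\le|f(x_0)|+K|g|\,\|L\|+K\int_0^t|f(Y(s))|\,ds.
\]
Apply Gronwall's inequality on each path. Since $\E\|L\|=\Lambda T^{1/\alpha}$ by scaling, we get $\E\|f(Y)\|\le A$. Hence, for $0\le s\le t\le T$,
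\begin{equation}\label{incr}
\E|Y(t)-Y(s)|\le A(t-s)+|g|\Lambda(t-s)^{1/\alpha}\le B(t-s)^{1/\alpha}.
\end{equation}
Now take expectations in \eqref{key}.
\end{proof}

The special case $f=f_m$, $g=g_m$ recovers the order $(\Delta t)^{1/\alpha}$ of \cite[Lemma 3.2]{Yang}.

\subsection{Application 3: Effect of the width on the error}

Assumption \ref{A3} contains no rate, so a rate in $m$ requires more information about $f$. We assume a vector-valued version on $\R^d$ of the Barron representation of E et al.\ \cite{EMW}. The sampling argument below is that of Maurey and Barron \cite{Barron}, as in \cite[Theorem 1]{EMW}. Let $\sigma(u)=\max(u,0)$.

\begin{proposition}\label{barron}
Suppose that $f(x)=\int a\,\sigma(b\cdot x+c)\,\rho(da,db,dc)$ for all $x\in\R^d$, where $\rho$ is a probability measure on $\R^d\times\R^d\times\R$ under which $|a|(|b|+|c|)\le K$ almost surely. Then for each $m$ there is a $K$-Lipschitz two-layer network $f_m$ of width $m$ such that, for every $\Delta t$ and $g_m$,
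\[
\E\|X^{(m)}-Y\|\le e^{KT}\Big(KTB(\Delta t)^{1/\alpha}+\frac{KT(1+|x_0|+BT^{1/\alpha})}{\sqrt m}+\Lambda T^{1/\alpha}|g_m-g|\Big).
\]
\end{proposition}

\begin{proof}
Draw $(a_j,b_j,c_j)$, $1\le j\le m$, from $\rho$, independently of each other and of $L$, and set
\[
f_m(x)=\frac1m\sum_{j=1}^ma_j\sigma(b_j\cdot x+c_j).
\]
The drift $f$ and almost every sample $f_m$ are $K$-Lipschitz. For fixed $x$, the vectors $a_j\sigma(b_j\cdot x+c_j)$ are independent, with mean $f(x)$ and norm at most $K(1+|x|)$. Writing $\E_\rho$ for the average over the sample, we obtain
\[
\E_\rho\,\varphi_m(x)\le\big(\E_\rho\,\varphi_m(x)^2\big)^{1/2}\le K(1+|x|)/\sqrt m.
\]
By \eqref{incr}, $\E|Y(s)|\le|x_0|+BT^{1/\alpha}$. Tonelli's theorem now shows that some $K$-Lipschitz sample satisfies
\[
\int_0^T\E\,\varphi_m(Y(s))\,ds\le KT(1+|x_0|+BT^{1/\alpha})/\sqrt m.
\]
Apply Proposition \ref{rate} to that sample.
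\end{proof}

The exponents $1/\alpha$ and $1/2$ do not depend on $d$. The constants depend on $d$ only through $K$, $|x_0|$, $|f(x_0)|$, $|g|$ and $\Lambda$. If each coordinate of $L$ is a standard scalar stable motion, then $\Lambda$ is at most $d$ times its one-dimensional value, by the triangle inequality.

\section{Conclusions and discussion}

We have derived the convergence of LDE-Net from one deterministic inequality. Two choices account for the simplification. First, the scheme is compared directly with the true solution, which removes the intermediate SDE and the Kurtz--Protter theorem. Second, the errors are evaluated along the true solution, which removes the moment estimates for the scheme. The remaining fact, that $L^2$ convergence of uniformly Lipschitz functions is locally uniform, is standard and is Lemma 3.4 of \cite{Yang}. The volume bound in the proof of Theorem \ref{main} establishes it without subsequences or coverings.

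The method relies on the diffusion coefficient being frozen at $x_0$, as it is in LDE-Net. For a state-dependent coefficient the noise no longer cancels, and the argument does not apply as it stands. Also, Proposition \ref{barron} shows that accurate networks exist, but not that training finds them. Here, as in \cite{Yang}, the convergence of the trained coefficients is an assumption, and deriving it from the training loss is a separate problem.

\end{document}
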